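# On the Hardness of the Dantzig Selector Beyond Its Equivalence with LASSO

Claude

*Autonomous unpublished manuscript*

***Abstract*—LASSO and the Dantzig selector (DS) are known to agree, and to be computable in $S$ homotopy steps, when an $S$-sparse signal is measured without noise by a matrix whose coherence obeys $(2S-1)\mu<1$. We show that immediately past this bound DS is as hard as general linear programming. For every $\epsilon>0$, DS on noiseless data with $(2S-1)\mu\le1+\epsilon$ and all restricted isometry constants at most $2/3$ has a strongly polynomial algorithm if and only if linear programming has one. On these instances it is also P-hard to approximate DS within a small multiple of its own error bound. We then turn to $M\times N$ Gaussian matrices with $M\le N\le M^{O(1)}$ and $S\ge M^{1/2+\epsilon}$. With high probability there are $S$-sparse signals, depending on the matrix, on which DS solves a prescribed linear program of size $M^\alpha$ to exponential accuracy, where $\alpha>0$ depends on $\epsilon$. Hence DS is exponentially sensitive to its data in the worst case. Moreover, unless all of P has circuits of polynomial size and polylogarithmic depth, no such circuit approximates DS entrywise for all signals. If also $M\ge CS\log N$, LASSO on the same data is stable and is approximated by $O(\log S)$ thresholding steps.**

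## I. Introduction

Two convex programs are widely used to estimate a sparse vector from linear measurements. Let $A$ be an $M\times N$ matrix with columns $a_j$, let $x_0$ have at most $S$ nonzero entries, and let
$$y=Ax_0. \tag{1}$$
For a threshold $\tau>0$, LASSO [2] is the program
$$\text{minimize }\ \tau\|x\|_1+\tfrac12\|Ax-y\|_2^2, \tag{2}$$
and the Dantzig selector (DS) [3] is the program
$$\text{minimize }\ \|x\|_1\ \text{ subject to }\ \|A^T(Ax-y)\|_\infty\le\tau. \tag{3}$$
We leave noise out of (1) because the difficulties described below arise without it.

Guarantees for these programs use either the coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ of a matrix with unit columns, or the restricted isometry constants
$$\delta_k=\max_{|T|\le k}\|A_T^TA_T-I\|.$$
When these constants are small for $k$ a fixed multiple of $S$, both estimates lie within $O(\tau\sqrt S)$ of $x_0$ [3], [4]. In this statistical sense the programs are interchangeable.

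Whether they are interchangeable as computations has been debated since DS was introduced [5]–[8]. Building on [9], Asif and Romberg [1] proved that if
$$(2S-1)\mu<1, \tag{4}$$
then the programs have a common solution path, which can be traced in $S$ steps (see also [10]). For random matrices, (4) requires on the order of $S^2\log N$ measurements, far more than recovery needs. In practice, solvers for DS have remained much slower than those for LASSO [6], [11]. One would like to know whether a better algorithm could close this gap, at least for the well-conditioned matrices of compressive sensing.

The main contribution of this paper is to show that the obstacle lies in DS itself, and to locate where it begins.

First, we embed linear programs exactly into instances of (3) with $(2S-1)\mu\le1+\epsilon$ and $\|A^TA-I\|\le2/3$ (Theorem 1). A variant has $\|A^TA-I\|\le\epsilon$. Finding a strongly polynomial algorithm for DS on either class is therefore equivalent to finding one for linear programming, which is Smale's ninth problem [12]. For rational data, hardness persists up to an error of order $\tau\sqrt S$.

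Second, we show that no special design of the matrix is needed (Theorem 2). Let $A$ be Gaussian with $M\le N\le M^{O(1)}$, and let $S\ge M^{1/2+\epsilon}$. With high probability, the choice of the signal alone makes DS solve a prescribed linear program, whose size is a small power of $M$, to exponential accuracy. This gives exponential sensitivity and a conditional lower bound on parallel time. The exponent $1/2$ is sharp, since the argument of [1] applies to all signals when $S\le c\sqrt{M/\log N}$. The signals in this theorem depend on $A$.

The closest earlier results allow unrestricted matrices. Linear programming reduces to basis pursuit [13] and to the minimum-norm point problem [14], and LASSO paths can be exponentially long [15]. The barriers in [16] are of another kind, as they concern inputs known only approximately. A special design for which DS is not Lipschitz in the data appears in [7]. We know of no earlier reduction from linear programming to DS under a coherence, isometry or Gaussian assumption.

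## II. Preliminaries on LASSO and the Dantzig Selector

By scaling, we take $\tau=1$ from now on. We write $G=A^TA$ and $G_T=A_T^TA_T$. The all-ones vector is $\mathbf 1$, and $v^+,v^-$ are the positive and negative parts of $v$. Unmarked norms are Euclidean or operator norms.

### A. Conditions for equivalence

The analysis in [1] uses three conditions on a support $\Gamma$ and a sign vector $z$:

H1. $G_\Gamma$ is invertible.

H2. $\|A_{\Gamma^c}^TA_\Gamma G_\Gamma^{-1}z\|_\infty<1$.

H3. $\operatorname{sign}(G_\Gamma^{-1}z)=z$.

If they hold on every subset of the support of $x_0$, then (2) and (3) share a path with at most $S$ steps. Inequality (4) guarantees this.

Without normalization, it suffices that every entry of $G-I$ be smaller than $1/(2S)$ in magnitude. Indeed, the Neumann series then gives $\|G_\Gamma^{-1}z-z\|_\infty<1$, which implies H2 and H3. With high probability this covers Gaussian matrices when $S\le c\sqrt{M/\log N}$.

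### B. LASSO under restricted isometry

LASSO remains easy well beyond (4). The next lemma is a simple case of the known geometric convergence of thresholding with continuation [17]. We include it for comparison.

**Lemma 1.** *Assume (1) and $\delta_{4S}\le1/4$. Take $\tau_0\ge\max\{1,\|x_0\|/(3\sqrt S)\}$ and $\tau_{t+1}=\max\{1,2\tau_t/3\}$. Starting from $x^0=0$, let $x^{t+1}$ be the soft thresholding of $x^t+A^T(y-Ax^t)$ at level $\tau_t$. The iterates converge to a $2S$-sparse solution of (2), and reach accuracy $\eta\le1/2$ in $O(\log(\tau_0S/\eta))$ steps.*

*Proof:* Let $\Gamma$ be the support of $x_0$. We claim that $x^t$ has at most $S$ nonzero entries outside $\Gamma$ and that $\|x^t-x_0\|\le3\tau_t\sqrt S$.

Assume this at step $t$. The vector being thresholded is $x_0+v$, where $v=(I-G)(x^t-x_0)$. For every $T$ with $|T\setminus\Gamma|\le S$ we have $\|v_T\|\le\frac34\tau_t\sqrt S$. Thus fewer than $S$ entries outside $\Gamma$ survive, and $\|x^{t+1}-x_0\|\le\frac74\tau_t\sqrt S$. This proves the claim.

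Three consecutive iterates occupy at most $4S$ coordinates. Once $\tau_t=1$, successive differences therefore contract by a factor $1/4$. The limit is a fixed point, and hence solves (2). ■

Gaussian matrices satisfy the hypothesis with high probability when $M\ge CS\log N$ [18].

### C. Hardness of linear programming

An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input entries. In the rational model, as opposed to the real model, intermediate numbers must also have polynomial length.

In both models linear programming reduces to the following decision problem (compare [14]):

**(Z)** Given a matrix $C$, is there a nonzero $p\ge0$ with $Cp=0$?

We recall the argument. By duality and by setting variables to zero one at a time, it suffices to decide feasibility of $C'p=d$, $p\ge0$. This asks whether the subspace $\ker[C',-d]$ contains a nonnegative vector with positive last coordinate. By deleting columns one at a time, an algorithm for (Z) finds the support of a nonzero nonnegative vector in the subspace, if there is one. If there is none, or if this support contains the last coordinate, we are done. Otherwise we project the subspace onto the coordinates outside the support and repeat. The answer is unchanged, since adding a multiple of that vector repairs the discarded coordinates.

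We also use the classical encoding of Boolean circuits by inequalities [19], [20]. Represent true by $1$ and false by $-1$, and give each node of a NAND circuit a variable in $[-1,1]$. For an input node $i$ with value $s_i$, and for a gate $g$ with predecessors $a,b$, impose
$$s_i\le u_i\le s_i,\qquad u_g\ge-u_a,\qquad u_g\ge-u_b,\qquad u_g\le1-u_a-u_b. \tag{5}$$
The only solution is the correct evaluation. If there are $n$ nodes and each inequality is violated by at most $\eta$, induction shows that every variable is within $2^n\eta$ of its correct value.

Requiring the output to be true, adding slack variables and homogenizing shows that (Z) is P-hard. Here P-hardness refers to NC reductions, that is, reductions of polynomial size and polylogarithmic depth.

## III. Partial Shrinkage and the Coherence Threshold

### A. The reduced program

Under H1–H3, every residual correlation on the support is fixed by the corresponding sign, and DS has nothing left to optimize. We now waive the sign condition on a small set $\Omega$ and identify the optimization that remains.

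Let $\Gamma$ and $\Omega$ be disjoint, with $x_0$ supported in $W=\Gamma\cup\Omega$. We require the following for every $z\in\mathbb R^W$ with $z_\Gamma=\mathbf 1$ and $\|z_\Omega\|_\infty\le1$:

C1. $G_W$ is invertible.

C2. $\|A_{W^c}^TA_WG_W^{-1}z\|_\infty<1$.

C3. $0<(G_W^{-1}z)_i<x_0(i)$ for all $i\in\Gamma$.

Define
$$Q(\Gamma)=A_\Omega^T(I-A_\Gamma G_\Gamma^{-1}A_\Gamma^T)A_\Omega,\qquad \rho(\Gamma)=A_\Omega^TA_\Gamma G_\Gamma^{-1}\mathbf 1. \tag{6}$$

**Lemma 2.** *Assume C1–C3, and write $Q=Q(\Gamma)$, $\rho=\rho(\Gamma)$. Then $x\mapsto x_\Omega$ is a bijection from the solutions of (3) onto the solutions of*
$$\text{minimize }\ \|x_\Omega\|_1-\rho^Tx_\Omega\ \text{ subject to }\ \|Q(x_\Omega-x_{0,\Omega})-\rho\|_\infty\le1. \tag{7}$$
*At every solution, $A_\Omega^T(Ax-y)=Q(x_\Omega-x_{0,\Omega})-\rho$.*

*Proof:* For $u\in[-1,1]^\Omega$, let $x(u)$ vanish outside $W$ and equal $x_{0,W}+G_W^{-1}(-\mathbf 1,u)$ on $W$. Applying C2 and C3 to $z=(\mathbf 1,-u)$ shows that $x(u)$ is feasible for (3) and positive on $\Gamma$. Block elimination gives
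$$x_\Omega(u)=x_{0,\Omega}+Q^{-1}(u+\rho),\qquad \|x(u)\|_1=\text{const}+\|x_\Omega(u)\|_1-\rho^Tx_\Omega(u). \tag{8}$$
Thus (7) is the restriction of (3) to the points $x(u)$. It remains to show that every solution of (3) is such a point.

Let $u^\star$ minimize $\|x(u)\|_1$ over the cube. There is a subgradient $z$ of the $\ell_1$ norm at $x_W(u^\star)$ for which $\lambda=G_W^{-1}z$ obeys $\lambda_\Omega^Tu^\star=-\|\lambda_\Omega\|_1$. We have $z_\Gamma=\mathbf 1$, so $\lambda_\Gamma>0$ by C3. The vector $\bar z=A^TA_W\lambda$ equals $z$ on $W$, and by C2 its other entries have magnitude less than one. Every feasible $x$ therefore satisfies
$$\|x\|_1\ge\bar z^Tx=z^Tx_{0,W}+\lambda^TA_W^T(Ax-y)\ge z^Tx_{0,W}-\|\lambda\|_1=\|x(u^\star)\|_1.$$
Equality forces $x_{W^c}=0$ and $A_\Gamma^T(Ax-y)=-\mathbf 1$, as required. ■

Where $\rho_j$ is near one, increasing a positive $x_j$ costs almost nothing in (7). Arbitrarily small off-diagonal entries of $Q$ can then determine the solution. Both of our constructions use this effect.

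### B. Embedding a linear program

Let $B$ be an $m\times n$ matrix such that $\mathcal P=\{p\ge0:Bp\le\mathbf 1\}$ lies in $[0,1]^n$. Put $\ell=m+n$, and consider
$$\text{maximize }\ p_1\ \text{ subject to }\ p\in\mathcal P. \tag{9}$$

**Theorem 1.** *Let $0<\epsilon\le1$ be rational and let $S\ge100\ell$. There are a matrix $A$ with $S+\ell$ unit columns, a signal $x_0$ equal to $3$ on $S$ coordinates and zero elsewhere, and numbers $c_1,\dots,c_n\in[1,4]$ such that*
$$(2S-1)\mu\le1+\epsilon,\qquad \|A^TA-I\|\le2/3, \tag{10}$$
*and $x\mapsto(c_1x_1,\dots,c_nx_n)$ is a bijection from the solutions of (3) onto those of (9). If $S\ge100\ell/\epsilon^2$, one may replace (10) by*
$$\|A^TA-I\|\le\epsilon. \tag{11}$$
*The construction uses a number of arithmetic operations polynomial in $S$ and $\log(1/\epsilon)$, and no square roots.*

*Proof:* Index the variables of (9) by $J=\{1,\dots,n\}$ and its rows by a disjoint set $R$. Let $\Omega=J\cup R$, and let $\Gamma$ consist of $S$ further indices, on which $x_0=3$.

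*Construction.* Take a coordinate vector $w$. In separate coordinates, take unit vectors $v_i$, $i\in\Gamma$, with mutual inner products $-1/(S-1)$, so that $\sum_iv_i=0$. A rational choice is to stack $S(S-1)$ copies of $(e_i-\mathbf 1/S)/(S-1)$. Regular simplices also underlie the known examples showing that (4) is sharp for recovery [21].

Set
$$\zeta=\frac{\epsilon}{40S(1+\|B\|_F^2)},\qquad \kappa=\frac{2\zeta}{1+\zeta^2\|B\|_F^2}.$$
Then $\kappa\le\epsilon/(20S)$ and $\kappa\|B\|_F\le\epsilon/(40S)$. Let $t_j$, $j\in J$, be new coordinate vectors. For $r\in R$ put
$$t_r=-\kappa\sum_{j\in J}B_{rj}t_j+t_r'.$$
Here $t_r'$ occupies coordinates used by no other vector. Its entries are the numbers $\kappa B_{r'j}$ with $r'\ne r$, together with $(1-\zeta^2\|B\|_F^2)/(1+\zeta^2\|B\|_F^2)$. This makes $t_r$ a unit vector. Distinct vectors among the $t_j$, $j\in\Omega$, have inner products of magnitude at most $\epsilon/(40S)$.

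Parametrize the unit circle by
$$(\gamma(\vartheta),\sigma(\vartheta))=\frac{(2\vartheta,\ 1-\vartheta^2)}{1+\vartheta^2}.$$
By bisection, choose a rational $\vartheta\in(0,1)$ such that $\gamma=\gamma(\vartheta)$ obeys $1\le(2S-1)\gamma^2\le1+\epsilon/2$. For (11), require instead $1-\epsilon/4\le S\gamma^2\le1$. In both cases $1/(2S-1)\le\gamma^2\le1/S$.

For $j\in\Omega$, let $(\gamma_j,\sigma_j)$ be the point of the circle with parameter
$$\vartheta_j=\begin{cases}\vartheta(1+\kappa^2/100)&j=1\\ \vartheta&j\in J\setminus\{1\}\\ \vartheta(1-\kappa/2)&j\in R.\end{cases}$$
All $\sigma_j$ lie in $[0.99,1]$, and we write $\sigma_R$ for their common value on $R$. The columns of $A$ are
$$a_i=\gamma w+\sigma(\vartheta)v_i\quad(i\in\Gamma),\qquad a_j=\gamma_jw+\sigma_jt_j\quad(j\in\Omega).$$

The columns in $\Gamma$ span $w$ and the $v_i$, and $A_\Gamma G_\Gamma^{-1}\mathbf 1=w/\gamma$. Hence
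$$Q_{jj'}=\sigma_j\sigma_{j'}\langle t_j,t_{j'}\rangle,\qquad \rho_j=\gamma_j/\gamma.$$
From the identity
$$\frac{\gamma(\vartheta(1+a))}{\gamma(\vartheta)}-1=a\,\frac{1-\vartheta^2(1+a)}{1+\vartheta^2(1+a)^2}$$
we get $\rho_1=1+\eta$, $\rho=1$ on the rest of $J$, and $\rho=1-s$ on $R$, where
$$0<\eta\le\kappa^2/100,\qquad \kappa/4\le s\le\kappa/2.$$

*Coherence and isometry.* Distinct columns in $\Gamma$ have inner product $(S\gamma^2-1)/(S-1)$, whose magnitude is at most $\gamma^2$. All other inner products have magnitude at most $(1+\eta)\gamma^2+\epsilon/(40S)$. Thus
$$\mu\le\gamma^2+\frac{\epsilon}{20S}\le\frac{1.05}{S}.$$
Since $\|G_\Gamma-I\|=1-S\gamma^2$, splitting $G-I$ into diagonal and off-diagonal blocks gives
$$\|G-I\|\le\max\{1-S\gamma^2,\ \ell\mu\}+\mu\sqrt{S\ell}.$$
These bounds give (10) or (11), according to the choice of $\gamma$. In both cases $\|G-I\|\le2/3$.

*Conditions C1–C3.* C1 holds, and C2 is vacuous. For $\lambda=G^{-1}z$ we have $\|\lambda\|\le3\sqrt{S+\ell}$ and
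$$G_\Gamma\lambda_\Gamma=\Big(1-\sum_{j\in\Omega}\gamma\gamma_j\lambda_j\Big)\mathbf 1.$$
The sum has magnitude at most $\mu\sqrt\ell\,\|\lambda\|<1/3$. As $G_\Gamma\mathbf 1=S\gamma^2\mathbf 1$ and $S\gamma^2\in[1/2,1]$, the entries of $\lambda_\Gamma$ lie in $(2/3,8/3)$. This proves C3.

*Solution of the reduced program.* Let $\omega$ be the optimal value of (9). Then $\kappa\le\omega\le1$, because $\kappa e_1\in\mathcal P$. Put $\theta=s/(\sigma_R\kappa)$, which lies in $[1/4,0.51]$. For a feasible point of (7), set
$$\xi_j=\sigma_jx_j,\qquad D=\|\xi_R\|_1+\|\xi_J^-\|_1.$$
The lower constraint at $r\in R$ gives $\sigma_R\kappa(B\xi_J)_r\le s+\|\xi_R\|_1$. Since $\kappa|B_{rj}|\le1$, it follows that
$$\xi_J^+\in\theta(1+D/s)\,\mathcal P.$$
The objective of (7) is therefore at least
$$sD-\frac{\eta}{\sigma_1}\xi_1^+\ \ge\ -\frac{\eta\theta\omega}{\sigma_1}+\Big(s-\frac{\eta\theta\omega}{\sigma_1s}\Big)D.$$
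The coefficient of $D$ is positive, since $\eta<s^2$. So the objective is at least $-\eta\theta\omega/\sigma_1$. Equality requires $\xi_R=0$ and $\xi_J=\theta p$ with $p$ optimal for (9).

Conversely, each such point attains this value, and it is feasible. At $j\in J$ the constrained quantity is $\sigma_j\theta p_j-\rho_j$. This lies in $[-1,0]$, where for $j=1$ we use $\sigma_1\theta\omega\ge\eta$. At $r\in R$ the constrained quantity is $-1+s(1-(Bp)_r)$. This lies in $[-1,0]$ because $Bp\le\mathbf 1$ and $s(1+\|B\|_F\sqrt n)\le1$. Lemma 2 completes the proof, with $c_j=\sigma_j/\theta$. ■

**Remark.** *LASSO has a closed form on these instances. The point $x(u)$ whose part on $\Omega$ is $(\eta/\sigma_1^2)e_1$ is nonnegative, has residual correlation $-1$ on its support $\Gamma\cup\{1\}$, and is feasible for (3). It therefore solves (2). Thus LASSO makes one false selection, while the false selections of DS form a solution of (9).*

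The matrices above are tall. An orthogonal change of coordinates makes them square. One can then append any overcomplete dictionary in new coordinates without changing the solutions.

### C. Exact and approximate computation

**Corollary 1.** *Fix a rational $\epsilon\in(0,1]$. Restrict DS to noiseless data from $S$-sparse signals and to matrices with unit columns obeying (10). The following hold even if $x_0$ is part of the input.*

1. *In both the real and the rational model, DS has a strongly polynomial algorithm if and only if linear programming has one.*
2. *For rational data, finding a point within Euclidean distance $\sqrt S/500$ of a DS solution is P-hard. A strongly polynomial algorithm for this task would give one for linear programming.*

*The same statements hold under (11), with distance $\epsilon\sqrt S/500$.*

*Proof:* DS is a linear program, which gives one direction of the first statement. For the other, let $C$ be an instance of (Z). Maximize $t$ over variables $t,p_j\in[0,1]$ subject to
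$$t\pm(Cp)_r\le1\ \text{ for all }r,\qquad 2t-\mathbf 1^Tp\le1.$$
This has the form (9), and its value is $1$ exactly when the answer to (Z) is yes. Apply Theorem 1.

For the second statement, clear denominators so that $C$ is a nonzero $m_0\times n_0$ integer matrix. Put
$$\Delta=8\,(n_0+1)!\,\big(\max_{r,j}|C_{rj}|\big)^{n_0+1}.$$
If the answer is no, Cramer's rule gives $\|Cp\|_\infty\ge(8/\Delta)\mathbf 1^Tp$ for all $p\ge0$. Introduce $L=m_0+n_0$ further variables $h_i$. Maximize $t$ over $t,p_j,h_i\in[0,1]$ subject to
$$\pm\Delta Cp\le\mathbf 1,\qquad 8(t-h_i)\le1,\qquad 8(h_i-\mathbf 1^Tp)\le1.$$
If the answer is yes, every optimum has $t=1$ and all $h_i\ge7/8$. If it is no, all $h_i\le1/4$.

This program has $\ell\le8L$, so Theorem 1 applies with $S=800L$, or with $S=\lceil800L/\epsilon^2\rceil$ for (11). An error of the stated size changes the decoded average of the $h_i$ by less than $1/4$. The approximation therefore decides (Z). The reduction consists of a bounded number of stages of sums, products, quotients and comparisons, and for fixed $\epsilon$ the number $\vartheta$ can be found on a grid of polynomial size. Hence it is both strongly polynomial and in NC. ■

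The order $\sqrt S$ cannot be increased on the constructed instances, since $x_0$ itself lies within $\|G^{-1}\|\sqrt N\le4\sqrt S$ of every feasible point.

## IV. Gaussian Matrices

Let $A$ now have independent $\mathcal N(0,1/M)$ entries. We can no longer design its columns, but we can still choose $\Gamma$. We show that this choice prescribes $Q(\Gamma)$ and $\rho(\Gamma)$ to exponential accuracy.

Fix $0<\alpha\le1/100$, and set
$$\Lambda=M^\alpha,\qquad k_0=\lceil\Lambda^3\sqrt M\rceil,\qquad k=\lceil\Lambda^{14}\rceil,\qquad q=1-\frac{k_0/2+k}{M}.$$
Assume $M\le N\le e^\Lambda$. Let $\Omega$ index the first $\ell\le\Lambda$ columns, and put $X=A_\Omega$. Fix a deterministic symmetric matrix $Q^*$ and a vector $\rho^*$ with
$$\|Q^*-qI\|\le M^{-1/2},\qquad \|\rho^*\|_\infty\le2. \tag{12}$$
"With high probability" means with probability tending to one as $M\to\infty$, uniformly in $N,\ell,Q^*,\rho^*$.

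We use a standard estimate [22]. If $Y$ has $d\le M$ columns, between $M-\Lambda$ and $M$ rows, and independent $\mathcal N(0,1/M)$ entries, then
$$\|Y^TY-I\|=O\big(\sqrt{(d+\Lambda)/M}\big) \tag{13}$$
except with probability $e^{-3\Lambda}$. A union bound over pairs of columns shows that, with high probability,
$$\bar\mu:=\max_{i,j}|(G-I)_{ij}|=O(\sqrt{\Lambda/M}).$$

### A. Coarse selection

The first step reaches polynomial accuracy. It rounds a fractional selection of columns by a linear-algebra argument of the kind used in [23].

**Lemma 3.** *Let $\mathcal K$ index the $k_0$ columns following $\Omega$. One can choose $K\subset\mathcal K$, as a function of $A_{\Omega\cup\mathcal K}$, so that with high probability $\|G_K-I\|=O(\sqrt{k_0/M})$ and*
$$\Big\|Q(K)-Q^*-\frac kMI\Big\|=O\Big(\frac{\Lambda^6}{M}\Big),\qquad \|\rho(K)-\rho^*\|=O\Big(\frac{\Lambda^6}{\sqrt M}\Big). \tag{14}$$
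*Moreover, with high probability, for every set $F$ of $k$ indices outside $K\cup\Omega$, conditions C1–C3 hold for $\Gamma=K\cup F$ whenever $x_0=10$ on $\Gamma$.*

*Proof:* All estimates in this proof hold with high probability. Write $X=UV$, where $V=(X^TX)^{1/2}$ and $U$ has orthonormal columns. By (13), $\|V-I\|=O(\sqrt{\Lambda/M})$. For $j\notin\Omega$ put
$$g_j=\sqrt M\,U^Ta_j,\qquad a_j^\perp=(I-UU^T)a_j.$$
Given $X$, all these vectors are independent, and the $g_j$ are standard Gaussian in $\mathbb R^\ell$. In particular, $\max_j\|g_j\|^2=O(\Lambda)$.

*Selection.* Let $\psi_i=(g_ig_i^T,g_i)$. These vectors lie in a Euclidean space of dimension at most $2\ell^2$, where symmetric matrices carry the Frobenius norm, and $\|\psi_i\|=O(\Lambda)$. For symmetric $T$,
$$\mathbb E\langle(T,v),\psi_i\rangle^2=2\|T\|_F^2+(\operatorname{tr}T)^2+\|v\|^2.$$
The empirical second-moment matrix over $\mathcal K$ has mean squared Frobenius error $O(\Lambda^4/k_0)=o(1)$, so it is at least $I/2$. For every unit vector $e$ in this space, it follows that
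$$\sum_{i\in\mathcal K}|\langle e,\psi_i\rangle|\ge\frac{k_0}{2\max_i\|\psi_i\|}\ge c\Lambda^2\sqrt M.$$
Thus the convex set $\{\sum_{\mathcal K}\theta_i\psi_i:0\le\theta_i\le1\}$ contains a ball of radius $c\Lambda^2\sqrt M/2$ about $\frac12\sum_{\mathcal K}\psi_i$.

By Chebyshev's inequality, this center is within $o(\sqrt M)$ of $(k_0I/2,0)$. By (12), (13) and the definition of $q$, the point
$$\big(M(V^2-Q^*)-kI,\ \sqrt M\rho^*\big)$$
is within $O(\Lambda\sqrt M)$ of $(k_0I/2,0)$. It therefore belongs to the convex set. An extreme choice of coefficients representing it has at most $2\ell^2$ fractional entries. Rounding these gives a set $K$ with
$$\sum_Kg_ig_i^T=M(V^2-Q^*)-kI+O(\Lambda^3),\qquad \sum_Kg_i=\sqrt M\rho^*+O(\Lambda^3). \tag{15}$$
This choice does not use any $a_j^\perp$.

*Proof of (14).* Let $Y_1=U^TA_K$, and let $Y_2$ have columns $a_i^\perp$, $i\in K$. Then $\|Y_1\|^2=O(k_0/M)$ by (15). By (13), the matrix
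$$E=G_K-I=Y_1^TY_1+(Y_2^TY_2-I)$$
has norm $O(\sqrt{k_0/M})$.

Let $\mathcal T$ be the span of $\mathbf 1$ and the rows of $Y_1$. Its dimension is at most $\ell+1$, and it was chosen without using $Y_2$. By (13), the compression of $Y_2^TY_2-I$ to $\mathcal T$ has norm $O(\sqrt{\Lambda/M})$. Since $G_K^{-1}-I=-E+E^2G_K^{-1}$, the compression of $G_K^{-1}-I$ to $\mathcal T$ has norm $O(k_0/M)$. Consequently,
$$Q(K)=V(I-Y_1G_K^{-1}Y_1^T)V=V^2-Y_1Y_1^T+O(k_0^2/M^2),$$
$$\rho(K)=VY_1G_K^{-1}\mathbf 1=Y_1\mathbf 1+O(k_0^2/M^{3/2}).$$
Substituting (15) proves (14).

*Conditions C1–C3.* For $j\notin\Omega$,
$$\sum_{i\in K\setminus\{j\}}\langle a_j,a_i\rangle=\frac1M\Big\langle g_j,\sum_{K\setminus\{j\}}g_i\Big\rangle+\Big\langle a_j^\perp,\sum_{K\setminus\{j\}}a_i^\perp\Big\rangle.$$
The first term is $O(\Lambda/\sqrt M)$ by (15). The second is conditionally Gaussian with variance $O(k_0/M)$. Hence the sum is $O(\Lambda^2M^{-1/4})$ for all $j\notin\Omega$ simultaneously. For $j\in\Omega$, it equals $\rho_j^*+o(1)$.

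The rest of the argument is deterministic. Take any $F$ and any $z$ as in C1–C3, extend $z$ by zero, and put $e=(G-I)z$. The indices in $F\cup\Omega$ contribute at most $(k+\ell)\bar\mu=o(M^{-1/4})$ to each entry of $e$. Thus
$$|e_j|=O(\Lambda^2M^{-1/4})\ \ (j\notin\Omega),\qquad |e_j|\le3\ \ (j\in\Omega),\qquad \|e_W\|=O(\Lambda^{7/2}).$$
Also,
$$\|G_W-I\|\le\|E\|+\bar\mu\sqrt{2|W|(k+\ell)}=O(\Lambda^9M^{-1/4}),$$
which proves C1. In the identity
$$G_W^{-1}z=z_W-e_W+(I-G_W^{-1})e_W,$$
the last term has norm $O(\Lambda^{25/2}M^{-1/4})=o(1)$. So $(G_W^{-1}z)_i=1+o(1)$ on $\Gamma$, which proves C3. Finally, for $j\notin W$,
$$|a_j^TA_WG_W^{-1}z|\le|e_j|+\bar\mu\sqrt{|W|}\,\|G_W^{-1}e_W\|=o(1).$$
This is C2. ■

### B. Fine selection

Polynomial accuracy is not enough for (5), where errors can double at each gate. We improve it by choosing $F$ among exponentially many candidates. The second-moment method used here has its origin in random subset-sum problems [24], [25]. The additional difficulty is that (6) is not a sum of separate contributions from the columns.

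**Lemma 4.** *With high probability there is a set $F$ of $k$ indices outside $\mathcal K\cup\Omega$ such that*
$$\|Q(K\cup F)-Q^*\|\le8^{-\Lambda},\qquad \|\rho(K\cup F)-\rho^*\|\le8^{-\Lambda}. \tag{16}$$

*Proof:* Condition on $A_{\Omega\cup\mathcal K}$, and assume (14) and the bound on $G_K-I$. Write $Q_0=Q(K)$, $\rho_0=\rho(K)$ and $M'=M-|K|$. Form $k$ disjoint groups of $2k$ unused columns. A candidate $F$ takes one column from each group.

*Adding the columns of a candidate.* List these columns in any fixed order as $b_1,\dots,b_k$. Let $\Pi_{t-1}$ project onto the orthogonal complement of $A_K,b_1,\dots,b_{t-1}$. Starting from $d_0=A_KG_K^{-1}\mathbf 1$, define
$$f_t=\frac{\Pi_{t-1}b_t}{\|\Pi_{t-1}b_t\|},\qquad r_t=\frac{1-\langle b_t,d_{t-1}\rangle}{\|\Pi_{t-1}b_t\|},\qquad d_t=d_{t-1}+r_tf_t.$$
The vector $d_t$ lies in the span of the columns selected so far and has inner product one with each. Therefore $\rho(K\cup F)=X^Td_k$. With $\xi_t=\sqrt{M'}\,Q_0^{-1/2}X^Tf_t$, we obtain
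$$Q(K\cup F)=Q_0-\frac1{M'}Q_0^{1/2}\Big(\sum_t\xi_t\xi_t^T\Big)Q_0^{1/2},\qquad \rho(K\cup F)=\rho_0+\frac{Q_0^{1/2}}{\sqrt{M'}}\sum_tr_t\xi_t.$$

Let $\mathcal B$ be the Euclidean ball of radius $8^{-\Lambda}$ about $(Z^*,v^*)$, where
$$Z^*=M'Q_0^{-1/2}(Q_0-Q^*)Q_0^{-1/2},\qquad v^*=\sqrt{M'}\,Q_0^{-1/2}(\rho^*-\rho_0).$$
Let $\mathcal E_F$ be the event that $(\sum\xi_t\xi_t^T,\sum r_t\xi_t)\in\mathcal B$. It does not depend on the ordering, and it implies (16). Since $\|Q_0-I\|=O(k_0/M)$, (14) gives
$$\|Z^*-kI\|=O(\Lambda^6),\qquad \|v^*\|=O(\Lambda^6). \tag{17}$$

*The law of the increments.* Given the earlier columns, $f_t$ is uniform on the unit sphere in the range of $\Pi_{t-1}$, and it is independent of $r_t$. The conditional law of $r_t$ depends only on $t$ and on
$$\|d_{t-1}\|^2=\|d_0\|^2+\sum_{i<t}r_i^2.$$
Hence, given any initial segment of the columns, the remaining sequences $(\xi_t)$ and $(r_t)$ are independent.

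Call $r$ *regular* if $|r_t-1|\le\Lambda^{-2}$ for all $t$. As long as the earlier entries obey this bound, $\langle b_t,d_{t-1}\rangle$ is Gaussian with variance $O(k_0/M)$. Also, $M\|\Pi_{t-1}b_t\|^2$ is chi-squared with $M-O(k_0)$ degrees of freedom. Thus $r$ is regular except with probability at most $e^{-\Lambda^4}$.

Put $T=I-\sum_{i<t}\xi_i\xi_i^T/M'$ and $\nu=M'-t+1$. The conditional density of $\xi_t$ is
$$\frac{\mathbf\Gamma(\nu/2)}{\mathbf\Gamma((\nu-\ell)/2)\,(\pi M')^{\ell/2}}\,(\det T)^{-1/2}\Big(1-\frac{\xi^TT^{-1}\xi}{M'}\Big)_+^{(\nu-\ell-2)/2},$$
where $\mathbf\Gamma$ is the gamma function. On $\mathcal E_F$ we have $\sum_t\|\xi_t\|^2\le2k\ell$. In that region, this density equals the standard Gaussian density $\varphi(\xi)$ times $\exp(O(k^2\ell^2/M))$. Since $k^3\ell^2=o(M)$, we may replace the remaining $\xi_t$ by independent standard Gaussians when integrating over $\mathcal E_F$, at the cost of a factor $1+o(1)$.

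*Density estimates.* For $h>\ell+2$ independent standard Gaussians and a fixed nonzero $r\in\mathbb R^h$, rotational invariance shows that $(\sum\xi_t\xi_t^T,\sum r_t\xi_t)$ has density
$$(Z,v)\longmapsto\|r\|^{-\ell}\,\varphi(v/\|r\|)\;w_{h-1}\big(Z-vv^T/\|r\|^2\big). \tag{18}$$
Here $w_\nu(Z)\propto(\det Z)^{(\nu-\ell-1)/2}e^{-\operatorname{tr}Z/2}$ is the Wishart density [26].

Its maximum $\bar w_\nu$ is attained at $Z_\nu=(\nu-\ell-1)I$. For $\nu\sim k$ and $\|Z-Z_\nu\|=o(k)$, expanding the logarithm gives
$$w_\nu(Z)=\bar w_\nu\exp\big(-O(\|Z-Z_\nu\|_F^2/k)\big). \tag{19}$$
Adding an independent summand cannot increase the maximum of a density, so $\bar w_{\nu+1}\le\bar w_\nu$. On the other hand,
$$\frac{w_{\nu+2}(Z)}{w_\nu(Z)}=\frac{\det Z}{\nu(\nu-1)\cdots(\nu-\ell+1)}.$$
Evaluating at $Z_\nu$ gives $\bar w_{\nu+2}\ge(1-(\ell+1)/\nu)^\ell\,\bar w_\nu$. Together these imply
$$\bar w_{k-j-1}=(1+o(1))\,\bar w_{k-1}\qquad\text{for }0\le j\le\Lambda^4. \tag{20}$$

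Define
$$p_0=\operatorname{vol}(\mathcal B)\,(2\pi k)^{-\ell/2}\,\bar w_{k-1}.$$
The ball has dimension at most $2\Lambda^2$. At least half the mass of $w_{k-1}$ lies on matrices with entries bounded by $2k\ell$. These two facts give $p_0\ge e^{-O(\Lambda^3)}$.

For regular $r$ and $j\le\Lambda^4$, the last $k-j$ entries satisfy $\|r_{>j}\|^{-\ell}=(1+o(1))k^{-\ell/2}$. By (17), throughout $\mathcal B$ the argument of $w_{k-1}$ in (18) is at squared Frobenius distance $O(\Lambda^{13})=o(k)$ from its mode. Also $\|v\|^2=o(k)$ there. Hence (19) gives
$$\Pr(\mathcal E_F)=(1+o(1))\,p_0. \tag{21}$$

*The second moment.* Suppose $F$ and $F'$ share $j\le\Lambda^4$ columns. List the shared columns first in $F'$, and condition on all columns of $F$. The event $\mathcal E_{F'}$ requires the contribution of the other $k-j$ columns to lie in a translate of $\mathcal B$. Bounding (18) by its maximum and using (20), we obtain
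$$\Pr(\mathcal E_F\cap\mathcal E_{F'})\le(1+o(1))\,p_0^2+e^{-\Lambda^4}.$$
The last term accounts for irregular $r$.

Two uniformly chosen candidates share at least $j$ columns with probability at most $\binom kj(2k)^{-j}\le2^{-j}$. If $H$ counts the candidates for which $\mathcal E_F$ occurs, then
$$\frac{\mathbb EH^2}{(\mathbb EH)^2}\le1+o(1)+O\big(2^{-\Lambda^4}/p_0^2\big)=1+o(1).$$
Chebyshev's inequality shows that $H>0$ with high probability. ■

### C. Linear programs, sensitivity and circuits

Given $B$, $b$ and $c$, consider
$$\text{minimize }\ f_b(u)=c^Tu+\|(Bu-b)^+\|_1\ \text{ over }\ u\in[-1,1]^n. \tag{22}$$
This is the penalty form of the linear program with cost $c$ and constraints $Bu\le b$ on the cube. For a feasible program, it has the same solutions once $c$ is scaled down sufficiently.

**Theorem 2.** *Fix $0<\alpha\le1/100$, and let $A$ be Gaussian with $M\le N\le\exp(M^\alpha)$. Let $B\in[-2,2]^{m\times n}$ and $c\in[-2,2]^n$ be deterministic, with $m+n\le M^\alpha$. Let $J$ index the first $n$ columns and $R$ the next $m$. With high probability there is a set $\Gamma$ of further indices, depending on $A,B,c$, for which the following holds for all $b\in[-2,2]^m$. The signal*
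$$x_0=\begin{cases}10&\text{on }\Gamma\cup J\\ q^{-1}\big((b+B\mathbf 1)/M-2\cdot\mathbf 1\big)&\text{on }R\\ 0&\text{otherwise}\end{cases} \tag{23}$$
*has at most $2M^{1/2+3\alpha}$ nonzero entries. For every solution $x^\star$ of (3) with $y=Ax_0$ and $\tau=1$, the vector $u^\star=A_J^T(Ax^\star-y)$ obeys*
$$f_b(u^\star)\le\min_{[-1,1]^n}f_b+4^{-M^\alpha},\qquad \|x_J^\star-11\cdot\mathbf 1-u^\star\|_\infty=o(1).$$

*Proof:* Let $\Omega=J\cup R$, and set
$$D=\begin{pmatrix}I&-B^T/M\\-B/M&I\end{pmatrix},\qquad Q^*=qD^{-1},\qquad \rho^*=\mathbf 1-\frac2MD^{-1}\binom c0.$$
These targets obey (12). Take $\Gamma=K\cup F$ from Lemmas 3 and 4. The signal has at most $k_0+k+\ell$ nonzero entries, and Lemma 2 applies for every $b$.

First evaluate (8) with $Q^*,\rho^*$ in place of $Q,\rho$. Uniformly over $u=(u_J,u_R)$ in the cube,
$$x_J(u)=11\cdot\mathbf 1+u_J+o(1),\qquad x_R(u)=\frac1q\Big(u_R-\mathbf 1+\frac{b-Bu_J}{M}\Big).$$
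Since $x_J(u)>0$, the objective of (7) equals $(\mathbf 1-\rho^*)^Tx_\Omega(u)+2\|x_R(u)^-\|_1$. Up to an additive constant, this is
$$\frac2{qM}\Big[c^Tu_J+\big\|\big(Bu_J-b+M(\mathbf 1-u_R)\big)^+\big\|_1\Big].$$
The bracket is at least $f_b(u_J)$, with equality at $u_R=\mathbf 1$.

Now restore the actual $Q$ and $\rho$. By (16), this changes $x_\Omega(u)$ and the objective by $O(\ell\,8^{-\Lambda})$, uniformly in $u$ and $b$. Every minimizer of the actual objective is therefore optimal for (22) up to $O(M\ell\,8^{-\Lambda})\le4^{-\Lambda}$. ■

In the next two corollaries we fix $\epsilon>0$, put $\alpha=\min\{\epsilon/4,1/100\}$, and assume
$$S\ge M^{1/2+\epsilon},\qquad M\le N\le M^{O(1)}. \tag{24}$$
The signals (23) are then $S$-sparse for large $M$.

**Corollary 2.** *Under (24), with high probability there are $S$-sparse signals $x_0,x_0'$ with entries in $[-10,10]$ and $\|x_0-x_0'\|\le2^{-M^\alpha}$, such that any DS solutions for $Ax_0$ and $Ax_0'$ differ by $2-o(1)$ in their first coordinate.*

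*Proof:* In Theorem 2 take $n=1$, $c=0$, $B=2^{-\Lambda}(1,-1)^T$ and $b=\pm B$. Then $f_b(u)=2^{-\Lambda}|u\mp1|$, so $u^\star=\pm1+o(1)$. The two signals (23) differ by $O(2^{-\Lambda}/M)$. ■

Call a Boolean circuit a *DS decoder for $A$* if it performs the following task. Its input is any $S$-sparse $x_0$ whose entries are fractions in $[-10,10]$ with denominators at most $2M$. Its output is within $1/2$, in every coordinate, of a solution of (3) for $y=Ax_0$ and $\tau=1$. The circuit may depend arbitrarily on $A$. Giving it $x_0$ instead of $y$ only helps it, since $y$ can be computed from $x_0$ to any polynomial number of bits in polylogarithmic depth.

**Corollary 3.** *Assume (24). Suppose that, for all large $M$, a set of Gaussian matrices of probability at least $1/100$ has DS decoders of size $M^{O(1)}$ and depth $(\log M)^{O(1)}$. Then every language in P has circuits of polynomial size and polylogarithmic depth.*

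*Proof:* A language in P has NAND circuits of polynomial size. Given such a circuit with $n$ nodes, choose $M$ polynomial in $n$ with $4n\le M^\alpha$. Write (5) as $Bu\le b$, and take $c=0$. The matrix $B$ depends only on the wiring, and each input bit determines two entries of $b$.

For large $M$, some matrix $A$ both has a decoder and satisfies Theorem 2. Fix this matrix and its set $\Gamma$. Each entry of (23) is then a constant or a function of one input bit, and its denominator is at most $2M$.

For every input we have $\min f_b=0$. Thus $u^\star$ violates (5) by at most $4^{-\Lambda}$, and is within $2^n4^{-\Lambda}=o(1)$ of the correct evaluation. The coordinate of $x^\star$ at the output gate is $12+o(1)$ if the output is true and $10+o(1)$ if it is false. Comparing the decoder's answer with $11$ decides the language. ■

**Remark.** *Suppose in addition that $M\ge CS\log N$. For these bounded signals, Lemma 1 approximates LASSO to accuracy $1/2$ in $O(\log S)$ iterations, and hence by circuits of polynomial size and polylogarithmic depth. Moreover, the LASSO residual is the projection of $y$ onto a convex set, so the fitted value is 1-Lipschitz in $y$. The solutions in Lemma 1 for two $S$-sparse signals therefore differ by at most $2\|x_0-x_0'\|$. Corollaries 2 and 3 thus distinguish the two programs on the same matrices and the same data.*

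## V. Discussion

Condition (4) was introduced as a sufficient condition for recovery and for equivalence. Theorem 1 shows that it is also a computational boundary. Below it, DS takes $S$ steps. Arbitrarily close above it, DS contains all of linear programming, even when every restricted isometry constant is at most $2/3$. For Gaussian matrices and guarantees that cover all signals, the corresponding boundary is $S=M^{1/2+o(1)}$. None of this affects the error bounds for DS. What is hard is to find the particular estimate that (3) specifies.

The Gaussian result has three limitations. First, the signal depends on the matrix, so we make no claim about the setting discussed at the end of [1], where the support is fixed in advance. Second, Lemma 4 proves that $F$ exists without finding it efficiently, which is why Corollary 3 concerns nonuniform circuits. Third, the error in that corollary is measured entrywise. We do not know whether Gaussian hardness extends to Euclidean errors close to $\tau\sqrt S$, as in Corollary 1. It would also be of interest to treat Bernoulli and partial Fourier matrices, for which the density calculation in Lemma 4 is not available.
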